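\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Law}{\mathscr L}
\newcommand{\cx}{\le_{cx}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bary}{bary}
\DeclareMathOperator{\Ent}{Ent}

\title{The Wasserstein Gradient Flow of the Bass Functional}
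\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backhoff-Veraguas, Pammer and Schachermayer raised the idea of finding the
stretched Brownian motion between two laws $\mu,\nu$ on $\R^d$ by gradient
descent of the Bass functional in Wasserstein space. Since the convexity of the
functional was unclear, they studied a convex $L^2$-lift instead. We show that
for $d\ge2$ the Bass functional is not even displacement semiconvex unless
$\mu$ is a Dirac mass, and that its Wasserstein gradient flow solves the problem
nevertheless.

For all marginals and initial laws with finite second moments a flow exists, and
along every flow the associated Bass martingales converge to stretched Brownian
motion. If convex order fails, the limit starts from the Wasserstein projection
of $\mu$. For marginals in convex order with $\nu$ full-dimensional, the flow
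itself converges modulo translations exactly when $(\mu,\nu)$ is irreducible.
Under strict irreducibility the convergence is exponential from every initial
law with an exponential moment, and this moment is necessary when $\nu$ has
compact support. If $\nu$ has compact support and $\mu$ a bounded density, the
flows given by the minimizing movement scheme have bounded densities at all
positive times.
\end{abstract}

\section{Introduction}

\subsection{Martingale optimization problem}

Throughout, $\mu$ and $\nu$ belong to $\Pc_2(\R^d)$, the space of probability
measures with finite second moment, equipped with the Wasserstein distance
$\W_2$. We write $\|\cdot\|$ for the $L^2$-norm of a random vector and
$\|\alpha\|:=(\int|z|^2d\alpha)^{1/2}$ for a measure $\alpha$. Let $W$ be a
standard Brownian motion in $\R^d$, let $\Gamma:=W_1$, and let $\gamma$ be the
law of $\Gamma$. If $\eta$ is dominated by $\nu$ in convex order, $\eta\cx\nu$,
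the martingale Benamou--Brenier problem is
\begin{equation}\label{MBB}
P(\eta,\nu):=\sup_{\substack{M_0\sim\eta,\ M_1\sim\nu\\ dM_s=\sigma_s\,dW_s}}
\E\Big[\int_0^1\tr(\sigma_s)\,ds\Big].
\end{equation}
By \cite[Theorems 1.5 and 2.2]{BBHK} it has the static form
\begin{equation}\label{static}
P(\eta,\nu)=\max\big\{\E[\Gamma\cdot Y]:\ U\sim\eta\text{ independent of }\Gamma,\
Y\sim\nu,\ \E[Y|U]=U\big\}.
\end{equation}
All maximizers have the same law $\pi$ of $(U,Y)$ and satisfy $Y=F(U,\Gamma)$,
where $F(x,\cdot)$ is the Brenier map from $\gamma$ to the conditional law
$\pi_x$. The martingale $\hat M_s:=\E[F(U,\Gamma)\,|\,U,(W_r)_{r\le s}]$ is the
optimizer of \eqref{MBB}, unique in law. It is called the \emph{stretched
Brownian motion} from $\eta$ to $\nu$.

We do not assume $\mu\cx\nu$ unless we say so. By \cite{GJ}, there is a unique
measure $\bar\mu$ which is $\W_2$-closest to $\mu$ among all $\eta\cx\nu$, and
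there is an optimal transport map $p$ from $\mu$ to $\bar\mu$. We put
\[
\delta:=\W_2(\mu,\bar\mu).
\]
From now on $\hat M$ and $F$ refer to the pair $(\bar\mu,\nu)$. If $\mu\cx\nu$,
then $\bar\mu=\mu$, $p$ is the identity and $\delta=0$.

\subsection{Bass martingales}

Let $\alpha$ be any probability measure on $\R^d$. By McCann's theorem \cite{Mc}
there is a unique convex $v_\alpha:\R^d\to\R$ with $v_\alpha(0)=0$ whose gradient
pushes $\alpha*\gamma$ to $\nu$. This gradient is square integrable under some
translate of $\gamma$, so $v_\alpha*\gamma$ is finite, smooth and convex. We set
\[
m_\alpha:=\nabla v_\alpha*\gamma,\qquad \mu_\alpha:=(m_\alpha)_\#\alpha .
\]
For $Z\sim\alpha$ independent of $W$, the \emph{Bass martingale} with \emph{Bass
measure} $\alpha$ is
\[
M^\alpha_s:=\E[\nabla v_\alpha(Z+\Gamma)\,|\,Z,(W_r)_{r\le s}],\qquad 0\le s\le1 .
\]
It starts with law $\mu_\alpha$ and ends with law $\nu$.

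A pair $\mu\cx\nu$ is \emph{irreducible} if, whenever $\mu(A)>0$ and $\nu(B)>0$,
some martingale coupling of $\mu$ and $\nu$ charges $A\times B$. We use the
following part of \cite[Theorem 1.3]{BBST}.

\begin{theorem}\label{thm:BBST}
If $\mu\cx\nu$ is irreducible, then $\hat M$ has the law of $M^{\hat\alpha}$ for
some probability measure $\hat\alpha$ on $\R^d$.
\end{theorem}

For $d\ge2$, a Bass martingale from $\mu$ to $\nu$ need not be optimal, and a
limit of stretched Brownian motions need not be one \cite[Theorems 1.1 and
1.5]{BHP}. So a method that only achieves $\mu_\alpha\to\mu$ may produce the
wrong martingale.

\subsection{The Bass functional}

Let $\MCov(\eta,\eta')$ be the maximum of $\E[U\cdot U']$ over $U\sim\eta$,
$U'\sim\eta'$. The \emph{Bass functional} of \cite{BST} is
\[
\V(\alpha):=\MCov(\alpha*\gamma,\nu)-\MCov(\alpha,\mu),\qquad\alpha\in\Pc_2(\R^d).
\]
If $\mu\cx\nu$, its infimum is $P(\mu,\nu)$, and its minimizers are the Bass
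measures of $\hat M$ with finite second moment. It is displacement convex when
$d=1$ \cite[Theorems 1.5 and 1.7]{BST}.

Backhoff-Veraguas, Pammer and Schachermayer \cite{BPS} suggested descending $\V$
in Wasserstein space, but set this aside because little was known about its
convexity for $d\ge2$. They fixed $X\sim\mu$ instead, and replaced
$\MCov(\Law(Z),\mu)$ by the linear term $\E[Z\cdot X]$. This gives a convex
functional of $Z\in L^2$. They proved that its gradient flow converges when $\nu$
has compact support and Assumption (S) below holds. The present paper deals with
the Wasserstein flow itself, in which $Z$ and $X$ are coupled optimally at every
instant.

\subsection{Main results}

We first settle the question of convexity.

\begin{theorem}\label{thm:nonconvex}
Let $d\ge2$ and suppose that $\mu$ is not a Dirac mass. Then $\V$ is not
$\lambda$-displacement convex for any $\lambda\in\R$.
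\end{theorem}

The theory of $\lambda$-convex gradient flows therefore does not apply. We work
with the following notion. Proposition \ref{prop:slope} shows that it describes
curves of maximal slope of $\V$.

\begin{definition}\label{def:flow}
A locally absolutely continuous curve $(\alpha_t)_{t\ge0}$ in $\Pc_2(\R^d)$ is a
\emph{Wasserstein Bass flow} if it solves, in the sense of distributions,
\begin{equation}\label{PDE}
\partial_t\alpha_t+\operatorname{div}(b_t\alpha_t)=0
\end{equation}
for a Borel field $b$ such that, for a.e.\ $t$, we have $b_t=T_t-m_{\alpha_t}$
with $T_t$ an optimal transport map from $\alpha_t$ to $\mu$.
\end{definition}

The existence of the maps $T_t$ is part of the definition. If barycentric
projections of optimal plans were allowed, every Dirac mass would be stationary
when $\mu\cx\nu$.

Given $\alpha_0$ and $h>0$, the minimizing movement scheme is
\begin{equation}\label{JKO}
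\alpha^h_0:=\alpha_0,\qquad
\alpha^h_{k+1}\in\operatorname*{argmin}_{\alpha\in\Pc_2(\R^d)}
\Big\{\V(\alpha)+\frac{1}{2h}\W_2^2(\alpha,\alpha^h_k)\Big\}.
\end{equation}
A curve $(\alpha_t)_{t\ge0}$ is a \emph{minimizing movement} if, along some
sequence $h\to0$, we have $\alpha^h_{\lceil t/h\rceil}\to\alpha_t$ weakly for
every $t$.

\begin{theorem}\label{thm:existence}
For all $\mu,\nu,\alpha_0\in\Pc_2(\R^d)$ there is a minimizing movement starting
from $\alpha_0$, and every minimizing movement is a Wasserstein Bass flow.
\end{theorem}

The flow is not unique in general (Remark \ref{rem:nonunique}). Our central
result is that all flows lead to the same martingale. It needs no irreducibility,
compactness or convex order. The Lyapunov function is
\begin{equation}\label{excess}
\Ex(\alpha):=\V(\alpha)+\delta\|\alpha\|-P(\bar\mu,\nu),
\end{equation}
which equals $\V(\alpha)-P(\mu,\nu)$ when $\mu\cx\nu$.

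\begin{theorem}\label{thm:main}
Let $\mu,\nu\in\Pc_2(\R^d)$ and let $(\alpha_t)$ be any Wasserstein Bass flow.
Then $\Ex(\alpha_t)$ decreases to $0$. The Bass martingale $M^{\alpha_t}$ and the
stretched Brownian motion $\hat M$ from $\bar\mu$ to $\nu$ can be realized with
the same Brownian motion so that
\[
\E\Big[\sup_{0\le s\le1}|M^{\alpha_t}_s-\hat M_s|^2\Big]\longrightarrow0
\qquad(t\to\infty).
\]
If $\mu\cx\nu$ and $\V$ has a minimizer $\alpha^\star\in\Pc_2(\R^d)$, then
\begin{equation}\label{lograte}
\Ex(\alpha_t)\le
\frac{\Ex(\alpha_0)+\|\alpha_0\|^2+\|\alpha^\star\|^2\log(1+t)}{t}.
\end{equation}
\end{theorem}

Whether the measures $\alpha_t$ themselves converge is decided by irreducibility.

\begin{theorem}\label{thm:dichotomy}
Let $\mu\cx\nu$, with $\nu$ not concentrated on a hyperplane, and let
$(\alpha_t)$ be any Wasserstein Bass flow. If $(\mu,\nu)$ is irreducible, then
suitable translates of $\alpha_t$ converge weakly to $\hat\alpha$ as
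$t\to\infty$. Otherwise, no sequence of translates of $\alpha_{t_n}$ with
$t_n\to\infty$ is tight.
\end{theorem}

Let $I$ be the interior of $\co(\supp\nu)$. The next condition is called strict
irreducibility in \cite{BHP}. It is the standing assumption of \cite{BPS} without
the compactness of $\supp\nu$.

\medskip
\noindent\textbf{Assumption (S).} The pair $\mu\cx\nu$ is irreducible, and
$\supp\mu$ is a compact subset of $I$.

\begin{theorem}\label{thm:exp}
Assume (S) and let $(\alpha_t)$ be any Wasserstein Bass flow. Then $\hat\alpha$
has compact support. Translate it so that $\bary(\hat\alpha)=\bary(\alpha_0)$, and
put $\tau(r):=\int(|z|-r)_+^2\,d\alpha_0$. There are $C,\kappa>0$, which may
depend on the flow, such that
\begin{equation}\label{upper}
\W_2^2(\alpha_t,\hat\alpha)+\Ex(\alpha_t)\le C\big(e^{-\kappa t}+\tau(\kappa t)\big),
\qquad t\ge0 .
\end{equation}
If $\nu$ has compact support, then also
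$\W_2^2(\alpha_t,\hat\alpha)\ge\tau(C+Ct)$. In that case
$\W_2(\alpha_t,\hat\alpha)$ decays exponentially if and only if
$\int e^{\eps|z|}d\alpha_0<\infty$ for some $\eps>0$.
\end{theorem}

Finally, \eqref{PDE} has a regularizing effect although it contains no diffusion.
We identify absolutely continuous measures with their densities.

\begin{theorem}\label{thm:density}
Suppose that $\mu$ has a bounded density and that $\supp\nu\subseteq\{|y|\le L\}$,
where $L>0$. Let $(\alpha_t)$ be a minimizing movement starting from any
$\alpha_0\in\Pc_2(\R^d)$. Then $\alpha_t$ has a density for every $t>0$, and
\begin{equation}\label{Linfty}
\|\alpha_t\|_{L^\infty}\le\|\mu\|_{L^\infty}\Big(\frac{L}{1-e^{-Lt}}\Big)^d .
\end{equation}
If (S) holds as well, and $\hat\alpha$ is normalized as in Theorem \ref{thm:exp},
then $\alpha_t\to\hat\alpha$ in $L^q(\R^d)$ for all $1\le q<\infty$.
\end{theorem}

\subsection{Related literature}

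Problem \eqref{MBB} was introduced in \cite{BBHK,HT}. Its duality theory,
including the behaviour of dual optimizing sequences, is developed in \cite{BBST}
and, for reducible pairs, in \cite{ST}. Projections in convex order are studied in
\cite{ACJ,GJ}. The fixed-point iteration of \cite{CHL} is another way to compute
Bass martingales; see \cite{AMP} for $d=1$ and \cite{HJLOP} for general $d$.

The closest works are \cite{BPS} and \cite{Er}, both of which treat the convex
lift. In \cite{BPS} an exponential rate is proved for $d=1$, bounded initial
values and regular $\nu$, and it is conjectured for $d\ge2$. Ercan
\cite[Theorem 18.9]{Er} proved this conjecture for bounded initial values, through
strong convexity of the lift on uniformly bounded sets. Our Lemma \ref{lem:growth}
is a related estimate that needs no uniform bound on $Z$. Two ideas in Section
\ref{sec:exp} come from \cite{BPS}: distant particles drift inwards, and Gaussians
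with bounded centres have a common minorant.

For a convex flow, convergence rests on the decay of the distance to any
competitor of lower energy. That tool is not available here. We replace it by an
identity for the second moment of $\alpha_t$, see \eqref{identities}, which
compares the primal and dual values along the flow.

Existence is based on the metric theory of \cite{AGS}. The observation that a
chain rule can prevent the convexification of a limiting velocity goes back to
\cite{BCC,RS}. Bounding the distance to an optimal map by a duality gap, as in
Lemma \ref{lem:gap}, is a known device for Lipschitz maps \cite{Gi,LN}. In our
setting the Gaussian convolution makes regularity unnecessary.

\section{Regularity of the Bass functional}

We write $\V=\Phi-\Psi$, where $\Phi(\alpha):=\MCov(\alpha*\gamma,\nu)$ and
$\Psi(\alpha):=\MCov(\alpha,\mu)$. We call $(Z,X)$ an \emph{optimal pair} for
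$\alpha$ if $Z\sim\alpha$, $X\sim\mu$ and $\E[Z\cdot X]=\Psi(\alpha)$. Probability
spaces are extended whenever couplings have to be glued. The Brownian motion $W$
is always independent of the initial variables $Z,Z',X,\dots$ under consideration.
For $Z\sim\alpha$ put
\[
Y_Z:=\nabla v_\alpha(Z+\Gamma),\qquad J(\alpha):=\E[\Gamma\cdot Y_Z].
\]
Then $Y_Z\sim\nu$, and its conditional mean given the initial variables is
$m_\alpha(Z)$. For $\alpha\in\Pc_2(\R^d)$,
\begin{equation}\label{Phi}
\Phi(\alpha)=\E[Z\cdot m_\alpha(Z)]+J(\alpha)
=\E[v_\alpha(Z+\Gamma)]+\int v_\alpha^*\,d\nu ,
\end{equation}
and all terms are finite. Here $v_\alpha^*$ is the convex conjugate of $v_\alpha$.

\begin{lemma}\label{lem:stab}
Let $Z_n\sim\alpha_n$ converge in probability to $Z\sim\alpha$; no moments are
required. Then $Y_{Z_n}\to Y_Z$ and $m_{\alpha_n}(Z_n)\to m_\alpha(Z)$ in $L^2$.
In particular, $\alpha\mapsto\mu_\alpha$ and $J$ are weakly continuous.
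\end{lemma}

\begin{proof}
The laws of $(Z_n+\Gamma,Y_{Z_n})$ are tight and have cyclically monotone
supports. Every limit point is a coupling of $\alpha*\gamma$ and $\nu$ with
cyclically monotone support, so it equals $\Law(Z+\Gamma,Y_Z)$ by \cite{Mc}. Hence
$\E[Y_{Z_n}\cdot f(Z+\Gamma)]\to\E[Y_Z\cdot f(Z+\Gamma)]$ for bounded continuous
$f$. By density in $L^2(\alpha*\gamma)$, this also holds for $f=\nabla v_\alpha$.
Since $\|Y_{Z_n}\|=\|Y_Z\|$, we get $Y_{Z_n}\to Y_Z$ in $L^2$. Conditioning gives
the second claim, and Skorokhod's representation gives the last.
\end{proof}

The metric slope of $\V$ is
$|\partial\V|(\alpha):=\limsup_{\alpha'\to\alpha}(\V(\alpha)-\V(\alpha'))_+/\W_2(\alpha,\alpha')$.
We compare it with
\[
g(\alpha):=\inf\big\{\|m_\alpha(Z)-X\|:\ (Z,X)\text{ an optimal pair for }\alpha\big\}.
\]

\begin{lemma}\label{lem:V}
\begin{enumerate}[label=(\roman*)]
\item If $(Z,X)$ is an optimal pair for $\alpha$ and
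$Z'\sim\alpha'\in\Pc_2(\R^d)$, then
\begin{equation}\label{sub}
\Phi(\alpha')\ge\Phi(\alpha)+\E[(Z'-Z)\cdot m_\alpha(Z)],\qquad
\Psi(\alpha')\ge\Psi(\alpha)+\E[(Z'-Z)\cdot X].
\end{equation}
In particular, $\Phi$ and $\Psi$ are $\W_2$-Lipschitz. For $H\in L^2$,
\begin{equation}\label{Gateaux}
\Phi(\Law(Z+\eps H))=\Phi(\alpha)+\eps\,\E[H\cdot m_\alpha(Z)]+o(\eps).
\end{equation}
\item The infimum defining $g$ is attained. If $\alpha_n\to\alpha$ weakly and
$\sup_n\|\alpha_n\|<\infty$, then $\V(\alpha_n)\to\V(\alpha)$ and
$g(\alpha)\le\liminf_n g(\alpha_n)$.
\item $g\le|\partial\V|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The couplings $(Z'+\Gamma,Y_Z)$ and $(Z',X)$ give \eqref{sub}. As in
\cite[Lemma 2.1]{BPS}, the expansion \eqref{Gateaux} follows by using the first
inequality in both directions, together with Lemma \ref{lem:stab}.

(ii) Let $(Z_n,X_n)$ be optimal pairs for $\alpha_n$. After passing to a
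subsequence and changing the probability space, they converge a.s.\ to some
$(Z,X)$. Its law has cyclically monotone support, so it is an optimal pair for
$\alpha$. Moreover $Z_n\to Z$ weakly in $L^2$, while $X_n$, $Y_{Z_n}$ and
$m_{\alpha_n}(Z_n)$ converge strongly. Thus $\V(\alpha_n)\to\V(\alpha)$ and
$\|m_{\alpha_n}(Z_n)-X_n\|\to\|m_\alpha(Z)-X\|$. All assertions follow, attainment
by taking $\alpha_n=\alpha$.

(iii) Let $(Z,X)$ be an optimal pair, $G:=m_\alpha(Z)-X$ and
$\alpha^\eps:=\Law(Z-\eps G)$. Then $\W_2(\alpha,\alpha^\eps)\le\eps\|G\|$, and
(i) gives $\V(\alpha^\eps)\le\V(\alpha)-\eps\|G\|^2+o(\eps)$.
\end{proof}

Let $(\alpha_t)_{0\le t\le T}$ be an absolutely continuous curve solving
\eqref{PDE} for some Borel field with $\int_0^T\|b_t\|^2dt<\infty$, where
$\|b_t\|$ is the norm in $L^2(\alpha_t)$. The superposition principle
\cite[Theorem 8.2.1]{AGS} provides a process with
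\begin{equation}\label{super}
Z_t\sim\alpha_t,\qquad Z_t=Z_0+\int_0^tb_s(Z_s)\,ds\quad\text{for all }t\le T .
\end{equation}
The curve $t\mapsto Z_t\in L^2$ is differentiable at a.e.\ $t$, with derivative
$b_t(Z_t)$.

\begin{lemma}\label{lem:chain}
For such a curve, for a.e.\ $t$ and \emph{every} optimal pair $(Z,X)$ for
$\alpha_t$,
\[
\frac{d}{dt}\V(\alpha_t)=\E\big[b_t(Z)\cdot(m_{\alpha_t}(Z)-X)\big].
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,T)$ at which $s\mapsto Z_s$ has derivative $b_t(Z_t)$ and at which
$\Phi(\alpha_s)$ and $\Psi(\alpha_s)$ are differentiable. By gluing we may assume
$Z=Z_t$. By \eqref{sub}, the functions
$s\mapsto\Psi(\alpha_s)-\E[Z_s\cdot X]$ and
$s\mapsto\Phi(\alpha_s)-\E[Z_s\cdot m_{\alpha_t}(Z_t)]$ are minimal at $s=t$. So
their derivatives vanish there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
For $a\in\R^d$ let $\beta^a:=\frac12(\delta_a+\delta_{-a})$ and
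$N(a):=\Psi(\beta^a)$. Thus $N(a)$ is the supremum of $\E[\sigma\,a\cdot X]$ over
couplings of $X\sim\mu$ with a fair sign $\sigma$. This is a seminorm, and it is
not identically zero because $\mu$ is not a Dirac mass. Applying \eqref{Gateaux}
with $Z=0$ and $H=\sigma a$ gives
\[
\V(\beta^{\eps a})=\V(\beta^0)-\eps N(a)+o(\eps)\qquad(\eps\downarrow0).
\]
Let $e$ minimize $N$ on the unit sphere. Choose a unit vector $e'\perp e$ with
$N(e')>0$, and put $a_\pm:=e\pm e'/2$. If $N(e)>0$, then
$N(a_\pm)\ge|a_\pm|N(e)$. If $N(e)=0$, then $N(a_\pm)=N(e')/2$. In both cases
$N(a_\pm)>N(e)$.

Since $a_+\cdot a_->0$, the geodesic from $\beta^{\eps a_-}$ to $\beta^{\eps a_+}$
is unique. It has length $\eps$ and midpoint $\beta^{\eps e}$. The value of $\V$
at the midpoint exceeds the average over the endpoints by $c\eps+o(\eps)$ with
$c>0$. But $\lambda$-convexity would bound this excess by $|\lambda|\eps^2/8$.
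\end{proof}

\section{The gradient flow}

\subsection{Existence}

We write $|\alpha'|(t)$ for the metric derivative of a curve.

\begin{proposition}\label{prop:slope}
A locally absolutely continuous curve with $|\alpha'|\in L^2_{loc}([0,\infty))$ is
a Wasserstein Bass flow if and only if
\begin{equation}\label{EDI}
-\frac{d}{dt}\V(\alpha_t)\ge\frac12|\alpha'|(t)^2+\frac12g(\alpha_t)^2
\qquad\text{for a.e.\ }t .
\end{equation}
Along a flow we have, for a.e.\ $t$, the bound $\|b_t\|\le\|\mu\|+\|\nu\|$ and
\begin{equation}\label{identities}
\frac{d}{dt}\V(\alpha_t)=-\|b_t\|^2,\qquad
\frac12\frac{d}{dt}\|\alpha_t\|^2=J(\alpha_t)-\V(\alpha_t).
\end{equation}
If $\mu\cx\nu$, then $\bary(\alpha_t)$ is constant.
\end{proposition}

\begin{proof}
Along a flow, $b_t(Z_t)=X-m_{\alpha_t}(Z_t)$ with $X=T_t(Z_t)$, and $(Z_t,X)$ is an
optimal pair. This gives the bound on $\|b_t\|$, and it shows that
$\E[b_t(Z_t)]=\bary(\mu)-\bary(\nu)$. The first identity is Lemma \ref{lem:chain}.
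The second follows from \eqref{super} and \eqref{Phi}, because
$\E[Z_t\cdot b_t(Z_t)]=\Psi(\alpha_t)-\Phi(\alpha_t)+J(\alpha_t)$. Since
$|\alpha'|(t)\le\|b_t\|$ and $g(\alpha_t)\le\|b_t\|$, we obtain \eqref{EDI}.

Conversely, assume \eqref{EDI}. By \cite[Theorem 8.3.1]{AGS}, the curve solves
\eqref{PDE} for a Borel field with $\|b_t\|\le|\alpha'|(t)$. Let $(Z,X)$ attain
$g(\alpha_t)$ and put $G:=m_{\alpha_t}(Z)-X$. For a.e.\ $t$, Lemma \ref{lem:chain}
and \eqref{EDI} give
\[
-\E[b_t(Z)\cdot G]\ge\tfrac12\|b_t(Z)\|^2+\tfrac12\|G\|^2 .
\]
Hence $b_t(Z)=-G$. This means that $X=T_t(Z)$ for $T_t:=b_t+m_{\alpha_t}$, so
$T_t$ is an optimal map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
We apply \cite[Chapter 2]{AGS} on $(\Pc_2(\R^d),\W_2)$, with weak convergence as
the auxiliary topology. Bounded sets are weakly relatively compact. The functional
$\V$ is Lipschitz, and it is weakly continuous on bounded sets. So the
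semicontinuity, coercivity and compactness assumptions made there are satisfied. By
\cite[Corollary 2.2.2 and Proposition 2.2.3]{AGS}, the scheme \eqref{JKO} is well
defined and minimizing movements exist.

Let $|\partial^-\V|(\alpha)$ be the infimum of $\liminf_n|\partial\V|(\alpha_n)$
over bounded sequences converging weakly to $\alpha$. Lemma \ref{lem:V} gives
$g\le|\partial^-\V|$. By Lemma \ref{lem:chain}, \cite[Theorem 8.3.1]{AGS} and
parametrization by arc length, every absolutely continuous curve satisfies
\[
|\V(\alpha_t)-\V(\alpha_s)|\le\int_s^tg(\alpha_r)\,|\alpha'|(r)\,dr .
\]
Thus $|\partial^-\V|$ is a strong upper gradient. In this situation
\cite[Theorem 2.3.3]{AGS} states that every minimizing movement is locally
absolutely continuous and satisfies
\[
\V(\alpha_0)-\V(\alpha_T)=\frac12\int_0^T
\big(|\alpha'|(t)^2+|\partial^-\V|(\alpha_t)^2\big)\,dt\qquad\text{for all }T .
\]
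This implies \eqref{EDI}.
\end{proof}

\begin{remark}\label{rem:nonunique}
Uniqueness can fail even under (S). In $\R^2$, let $\mu=\beta^{e_1}$ and
$\alpha_0=\beta^{e_2}$, and let $\nu$ be uniform on the circle $\{|y|=3\}$. The
positive density $1+\frac29x\cdot y$ with respect to $\mu\otimes\nu$ defines a
martingale coupling, so (S) holds. By symmetry,
$n(a):=m_{\beta^a}(a)=-m_{\beta^a}(-a)$ is a multiple of $a$. The map $n$ is
bounded, and it is continuous by Lemma \ref{lem:stab}. Take a solution of
$\dot a_t=e_1-n(a_t)$ with $a_0=e_2$. The function $a_t\cdot e_1$ has derivative
$1$ at each of its zeros, so it is positive for $t>0$. Therefore
$\pm a_t\mapsto\pm e_1$ is optimal, and $(\beta^{a_t})$ is a flow. Its reflection
in the $e_2$-axis is a different flow with the same initial law.
\end{remark}

\subsection{Convergence of the martingales}

Let $(Z,X)$ be an optimal pair for $\alpha$. We realize $M^\alpha$ and $\hat M$ by
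their terminal values
\[
Y:=Y_Z,\qquad \hat Y:=F(\bar X,\Gamma),\qquad\text{where }\bar X:=p(X).
\]
Both are martingales in the filtration generated by $Z$, $X$ and $W$. Put
\[
D_\alpha(\xi,y):=v_\alpha(\xi)+v_\alpha^*(y)-\xi\cdot y\ \ge0 .
\]

\begin{lemma}\label{lem:gap}
For every $\alpha\in\Pc_2(\R^d)$ and every unit vector $e$,
\begin{equation}\label{gap}
0\le\E[D_\alpha(Z+\Gamma,\hat Y)]\le\Ex(\alpha),\qquad
\E|e\cdot(Y-\hat Y)|\le\sqrt{8\,\|\nu\|\,\Ex(\alpha)} .
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat Y\sim\nu$, $\E[\hat Y|Z,X]=\bar X$ and
$\E[\Gamma\cdot\hat Y]=P(\bar\mu,\nu)$. So \eqref{Phi} gives
\[
\E[D_\alpha(Z+\Gamma,\hat Y)]=\Phi(\alpha)-\E[Z\cdot\bar X]-P(\bar\mu,\nu)
=\V(\alpha)+\E[Z\cdot(X-\bar X)]-P(\bar\mu,\nu).
\]
Since $\|X-\bar X\|=\delta$, the first claim follows.

Write $v=v_\alpha$. For $r>0$ let $q_\pm(\xi):=\pm(v(\xi\pm re)-v(\xi))/r$.
Convexity gives $q_-\le e\cdot\nabla v\le q_+$. The inequalities
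$v^*(y)\ge(\xi\pm re)\cdot y-v(\xi\pm re)$ give
\[
q_-(\xi)-D_\alpha(\xi,y)/r\le e\cdot y\le q_+(\xi)+D_\alpha(\xi,y)/r .
\]
Therefore $\E|e\cdot(Y-\hat Y)|\le\Ex(\alpha)/r+\E[(q_+-q_-)(Z+\Gamma)]$. For
$r\le1$, shifting the Gaussian variable and using the Cauchy--Schwarz inequality,
we get
\begin{align*}
r\,\E[(q_+-q_-)(Z+\Gamma)]
&=\int_0^r\E\big[e\cdot\nabla v(Z+\Gamma+se)-e\cdot\nabla v(Z+\Gamma-se)\big]ds\\
&=\int_0^r\E\big[(e\cdot Y)\,2\sinh(s\,e\cdot\Gamma)\big]\exp(-s^2/2)\,ds\\
&\le\|\nu\|\int_0^r2\sqrt{\sinh(s^2)}\,ds\ \le\ 2\|\nu\|r^2 .
\end{align*}
Thus $\E|e\cdot(Y-\hat Y)|\le\Ex(\alpha)/r+2\|\nu\|r$. This bound is trivial for
$r>1$, so we may minimize it over all $r>0$.
\end{proof}

\begin{lemma}\label{lem:usc}
For every $\eps>0$ there is $\theta>0$ such that
$\W_2(\mu_\alpha,\bar\mu)\le\theta$ implies $J(\alpha)\le P(\bar\mu,\nu)+\eps$.
\end{lemma}

\begin{proof}
Suppose that $\mu_{\alpha_n}\to\bar\mu$, and let $Z_n\sim\alpha_n$. The triples
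$(m_{\alpha_n}(Z_n),\Gamma,Y_{Z_n})$ are tight, and their last two components have
fixed laws in $\Pc_2(\R^d)$. Independence, the martingale property and the value
of $\E[\Gamma\cdot Y_{Z_n}]$ therefore pass to limits in law. Each limit is
admissible in \eqref{static} for $\eta=\bar\mu$, so
$\limsup_nJ(\alpha_n)\le P(\bar\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $u_t:=\Ex(\alpha_t)\ge0$ and $R_t:=\|\alpha_t\|$. Both functions are
Lipschitz, and $|\dot R_t|\le\|b_t\|$. Relations involving derivatives or $b_t$
hold for a.e.\ $t$.

\emph{Step 1: $u$ is decreasing.} Let $Z\sim\alpha_t$ and $X=T_t(Z)$. The set
$\{U\in L^2:\Law(U)\cx\nu\}$ is convex and contains $m_{\alpha_t}(Z)$. By the
definition of $\bar\mu$ and $p$, its nearest point to $X$ is $\bar X$. Hence
\begin{equation}\label{proj}
\|b_t\|^2\ge\delta^2+\|m_{\alpha_t}(Z)-\bar X\|^2
\ge\delta^2+\W_2^2(\mu_{\alpha_t},\bar\mu).
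\end{equation}
By \eqref{identities},
\begin{equation}\label{udot}
\dot u_t=-\|b_t\|^2+\delta\dot R_t\le-\tfrac12\big(\|b_t\|^2-\delta^2\big)\le0 .
\end{equation}

\emph{Step 2: $u_t\to0$.} Suppose that $u_t\ge2\eps>0$ for all $t$, and take
$\theta$ from Lemma \ref{lem:usc}. By \eqref{udot}, the set
$\mathcal N:=\{t:\|b_t\|^2>\delta^2+\theta^2\}$ has finite Lebesgue measure. The
second identity in \eqref{identities} reads
\begin{equation}\label{virial}
R_t\dot R_t=J(\alpha_t)-P(\bar\mu,\nu)-u_t+\delta R_t .
\end{equation}
Together with \eqref{proj} and Lemma \ref{lem:usc}, it gives
\[
R_t\dot R_t\le\delta R_t-\eps\qquad\text{for a.e.\ }t\notin\mathcal N .
\]
Suppose first that $\delta=0$. Since $J\le\sqrt d\,\|\nu\|$, the right-hand side of
\eqref{virial} is bounded above on $\mathcal N$. So $R_t^2$ eventually becomes
negative, which is absurd. Now suppose that $\delta>0$. For a.e.\
$t\notin\mathcal N$ we must have $R_t>0$ and $\dot R_t\le\delta-\eps/R_t$. As
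$\|b_t\|\ge\delta$, the identity in \eqref{udot} yields
\[
\dot u_t\le-\frac{\delta\eps}{R_t}\le-\frac{\delta\eps}{R_0+(\|\mu\|+\|\nu\|)\,t}.
\]
The last expression has integral $-\infty$ over $[1,\infty)\setminus\mathcal N$.
Since $\dot u\le0$ elsewhere, this contradicts $u\ge0$.

\emph{Step 3: the martingales.} By Lemma \ref{lem:gap},
$\E|M^{\alpha_t}_1-\hat M_1|\to0$. Both variables have law $\nu$, so the squared
differences are uniformly integrable and the convergence holds in $L^2$. Doob's
inequality gives the claim.

\emph{Step 4: the rate.} Let $\delta=0$ and let $\alpha^\star$ be a minimizer, so
that $\V(\alpha^\star)=P(\mu,\nu)$ by Step 2. With $(Z,X)$ as in Step 1, glue on
an optimal pair $(Z^\star,X)$ for $\alpha^\star$. Then
\[
P(\mu,\nu)\ge\E[(Z^\star+\Gamma)\cdot Y_Z]-\E[Z^\star\cdot X]
\ge J(\alpha_t)-\|\alpha^\star\|\,\|b_t\| .
\]
Let $A:=\int_0^Tu_t\,dt$. Since $\|b_t\|^2=-\dot u_t$, integration by parts gives
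$\int_0^T(1+t)\|b_t\|^2dt\le u_0+A$. Integrating \eqref{virial} and using Young's
inequality, we get
\[
A\le\tfrac12R_0^2+\int_0^T\|\alpha^\star\|\,\|b_t\|\,dt
\le\tfrac12R_0^2+\tfrac12(u_0+A)+\tfrac12\|\alpha^\star\|^2\log(1+T).
\]
As $Tu_T\le A$, this proves \eqref{lograte}.
\end{proof}

\subsection{Geometric auxiliary results}

In this subsection and the next, $\nu$ is not concentrated on a hyperplane, so
$I\ne\emptyset$. We write $B_r$ for the closed ball of radius $r$ about the origin.
Positive constants $c,C$ may change from line to line.

\begin{lemma}\label{lem:geom}
Let $\mathcal A$ be a tight family of probability measures, and let
$K\subseteq I$ be compact and nonempty. There are $\theta,c,C>0$ and a probability
density $\chi\in C_c^\infty(\R^d)$ such that, for all $\alpha\in\mathcal A$,
$x\in K$ and $z\in\R^d$:
\begin{enumerate}[label=(\roman*)]
\item $v_\alpha(z)\ge x\cdot z+2\theta|z|-C$;
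\item $z\cdot(m_\alpha(z)-x)\ge2\theta|z|-C$;
\item the convex function $k_\alpha(h):=\int v_\alpha(h+\xi)\chi(\xi)\,d\xi$
satisfies $D^2k_\alpha\ge cI_d$ on $B_1$.
\end{enumerate}
Moreover, $Dm_\alpha$ is positive definite everywhere.
\end{lemma}

\begin{proof}
Write $v=v_\alpha$. By tightness and the inequality
$|\xi-z|^2\le\frac32|\xi|^2+3|z|^2$, the density of $\alpha*\gamma$ is at least
$c\exp(-3|\xi|^2/4)$. Hence $\int|\nabla v|^2\exp(-3|\xi|^2/4)\,d\xi\le C$. Since
$v$ is convex and $v(0)=0$, it is bounded on each ball, uniformly in $\alpha$. By
convexity and the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{w0}
\E[v(\Gamma)]\le\E[\Gamma\cdot\nabla v(\Gamma)]\le C .
\end{equation}

(i) Choose $\theta>0$ and $y_1,\dots,y_n\in\supp\nu$ with
$K+B_{3\theta}\subseteq\co\{y_1,\dots,y_n\}$. Choose $\rho$ such that
$(\alpha*\gamma)(B_\rho^c)<\min_i\nu(y_i+B_\theta)$ for all $\alpha\in\mathcal A$.
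For each $i$ there is then a point $\xi_i\in B_\rho$ with
$|\nabla v(\xi_i)-y_i|\le\theta$. Therefore
\[
v(z)\ge\max_i\{v(\xi_i)+\nabla v(\xi_i)\cdot(z-\xi_i)\}
\ge\max_iy_i\cdot z-\theta|z|-C\ge x\cdot z+2\theta|z|-C .
\]

(ii) By convexity, Jensen's inequality and \eqref{w0},
\[
z\cdot m_\alpha(z)=\E[z\cdot\nabla v(z+\Gamma)]\ge\E[v(z+\Gamma)-v(\Gamma)]\ge v(z)-C .
\]
Now apply (i).

(iii) By (i) and the bound for $v$ on $B_1$, there is $r>0$, independent of
$\alpha$, such that $v(\xi+re)+v(\xi-re)-2v(\xi)\ge1$ for all $\xi\in B_1$ and all
unit vectors $e$. Integrating over $\xi\in B_1$ shows that the nonnegative measure
$\partial_{ee}v$ gives mass at least $|B_1|/r^2$ to $B_{r+1}$. Take $\chi$ positive
on $B_{r+2}$. Then
$\partial_{ee}k_\alpha(h)=\int\chi(\xi-h)\,\partial_{ee}v(d\xi)\ge c$ for
$h\in B_1$.

Finally, for each $z$ the density of $z+\Gamma$ dominates $\eps\chi$ for some
$\eps>0$. So $(v*\gamma)(z+\cdot)-\eps k_\alpha$ is convex, and
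$Dm_\alpha(z)\ge\eps cI_d$.
\end{proof}

\subsection{Convergence of the measures}

Suppose that $\mu\cx\nu$ is irreducible. Take $\hat\alpha$ from Theorem
\ref{thm:BBST}, and put $\hat v:=v_{\hat\alpha}$ and $\hat m:=m_{\hat\alpha}$. By
Lemma \ref{lem:geom}, $\hat m$ has a smooth inverse $\zeta$ on its open range. The
conditional law of $\hat M_1$ given $\hat M_0=x$ is thus the image of $\gamma$ under
$\nabla\hat v(\zeta(x)+\cdot)$. By uniqueness of Brenier maps, this map is
$F(x,\cdot)$. Hence, for an optimal pair $(Z,X)$,
\begin{equation}\label{hatZ}
\hat Y=\nabla\hat v(\hat Z+\Gamma),\qquad\text{where }\hat Z:=\zeta(X)\sim\hat\alpha .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Assume irreducibility. For each $t$ let $(Z_t,X)$ be an optimal pair for
$\alpha_t$, let $H_t:=Z_t-\hat Z$, and let $c_t$ be a coordinatewise median of
$H_t$. We show that $H_t-c_t\to0$ in probability. This gives
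$\Law(Z_t-c_t)\to\hat\alpha$.

By Theorem \ref{thm:main} and \eqref{hatZ},
$\E|\nabla v_{\alpha_t}(H_t+\hat Z+\Gamma)-\nabla\hat v(\hat Z+\Gamma)|\to0$. On the
event $\{|\hat Z|\le n\}$, the conditional density of $\hat Z+\Gamma$ given
$(Z_t,X)$ is bounded below on each ball. So for every $\rho$,
\begin{equation}\label{locL1}
\int_{B_\rho}|\nabla v_{\alpha_t}(H_t+\xi)-\nabla\hat v(\xi)|\,d\xi\to0
\quad\text{in probability.}
\end{equation}
Take $\chi$ and $c$ from Lemma \ref{lem:geom} for $\mathcal A=\{\hat\alpha\}$. Use
this $\chi$ to define $\hat k:=k_{\hat\alpha}$ and $k_t:=k_{\alpha_t}$. For
$r\in(0,1]$ let
\[
S_t:=\Big\{a\in\R^d:\ \sup_{h\in B_1}|\nabla k_t(a+h)-\nabla\hat k(h)|\le cr/3\Big\}.
\]
By \eqref{locL1}, $\mathbb P(H_t\in S_t)\to1$. Suppose that $a,a'\in S_t$ and
$|a'-a|\ge r$, and put $e:=(a'-a)/|a'-a|$. Since $k_t$ is convex,
\[
e\cdot\nabla\hat k(0)+\frac{cr}3\ge e\cdot\nabla k_t(a')\ge e\cdot\nabla k_t(a+re)
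\ge e\cdot\nabla\hat k(re)-\frac{cr}3\ge e\cdot\nabla\hat k(0)+\frac{2cr}3 ,
\]
which is impossible. So $S_t$ has diameter at most $r$, and
$\mathbb P(|H_t-c_t|\le\sqrt d\,r)\to1$. As $r$ was arbitrary, the claim follows.

Conversely, suppose that some translates of $\alpha_{t_n}$, with $t_n\to\infty$,
form a tight sequence. Let $\alpha$ be a limit point. Translations do not change
$\mu_{\alpha_{t_n}}$, so Lemma \ref{lem:stab} and Theorem \ref{thm:main} give
$\mu_\alpha=\mu$. Thus $M^\alpha$ joins $\mu$ to $\nu$. All translates of $\gamma$
are equivalent to $\alpha*\gamma$, so the conditional law of $M^\alpha_1$ given $Z$
is equivalent to $\nu$. Hence $(\mu,\nu)$ is irreducible.
\end{proof}

\section{The strictly irreducible case}\label{sec:exp}

Throughout this section we assume (S) and use Lemma \ref{lem:geom} with
$K=\supp\mu$. Part (ii) of that lemma, with $\alpha=\hat\alpha$, $z=\hat Z$ and
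$x=X=\hat m(\hat Z)$, shows that $\hat Z$ is bounded. Since $\hat m$ is the
gradient of a convex function, $(\hat Z,X)$ is an optimal pair. By \eqref{Phi} and
\eqref{hatZ},
\[
\V(\hat\alpha)=J(\hat\alpha)=P(\mu,\nu).
\]
We fix a flow $(\alpha_t)$ and translate $\hat\alpha$ so that
$\bary(\hat\alpha)=\bary(\alpha_0)$.

\subsection{Confinement and growth}

\begin{lemma}\label{lem:confine}
The family $\{\alpha_t:t\ge0\}$ is tight. There are $\theta,\rho>0$ such that, for
every $T$, the process \eqref{super} satisfies almost surely
\[
|Z_t|\le\max\{\rho,\ |Z_0|-\theta t\}\qquad\text{for all }t\le T .
\]
\end{lemma}

\begin{proof}
Let $c_t$ be as in the proof of Theorem \ref{thm:dichotomy}, and let
$\tilde\alpha_t$ be $\alpha_t$ translated by $-c_t$. The second moments of
$\tilde\alpha_t$ are bounded on bounded time intervals, and $\tilde\alpha_t$
converges as $t\to\infty$. So the family $\{\tilde\alpha_t\}$ is tight. Let $(Z,X)$
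be an optimal pair for $\tilde\alpha_t$, and put $v:=v_{\tilde\alpha_t}$. We have
$v^*\ge0$ because $v(0)=0$. Also, $\V$ is translation invariant because
$\bary(\mu)=\bary(\nu)$. By \eqref{Phi}, Jensen's inequality and Lemma
\ref{lem:geom}(i),
\[
\V(\alpha_0)\ge\V(\tilde\alpha_t)\ge\E[v(Z)-Z\cdot X]\ge2\theta\,\E|Z|-C
\ge2\theta\,|\bary(\alpha_0)-c_t|-C .
\]
Hence $(c_t)$ is bounded and $\{\alpha_t\}$ is tight.

Now apply Lemma \ref{lem:geom}(ii) to this family, and put $\rho:=C/\theta$ with
the new constants. Since $T_t(Z_t)\in\supp\mu$, Fubini's theorem shows that almost
surely, for a.e.\ $t$, we have $Z_t\cdot b_t(Z_t)\le-\theta|Z_t|$ whenever
$|Z_t|\ge\rho$. So $|Z_t|$ decreases at speed at least $\theta$ while it exceeds
$\rho$.
\end{proof}

\begin{lemma}\label{lem:growth}
There is $C>0$ such that, for all $t$ and every optimal pair $(Z,X)$ for
$\alpha_t$, the variable $H:=Z-\zeta(X)$ satisfies
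\[
\E\big[\min\{|H|,|H|^2\}\big]\le C\,\Ex(\alpha_t).
\]
\end{lemma}

\begin{proof}
Take $\chi$ from Lemma \ref{lem:geom} for the tight family $\{\alpha_t\}$, and put
$k:=k_{\alpha_t}$. Since $\hat Z$ is bounded, the conditional density of
$\hat Z+\Gamma$ given $(Z,X)$ is at least $c\chi$. As $D_{\alpha_t}\ge0$, we
obtain from \eqref{gap} and \eqref{hatZ} that
\[
\Ex(\alpha_t)\ge\E\big[D_{\alpha_t}\big(H+\hat Z+\Gamma,\nabla\hat v(\hat Z+\Gamma)\big)\big]
\ge c\,\E[f(H)],
\]
where $f(h):=\int D_{\alpha_t}(h+\xi,\nabla\hat v(\xi))\chi(\xi)\,d\xi$. By the
definition of $D_{\alpha_t}$, the function $f$ is the sum of $k$, a linear function
and a constant. The constant is finite because $\E[f(H)]<\infty$. Since $f(0)\ge0$
and $\E[H]=0$,
\[
\E[f(H)]\ge\E[f(H)]-f(0)=\E\big[k(H)-k(0)-\nabla k(0)\cdot H\big].
\]
By Lemma \ref{lem:geom}(iii) and the convexity of $k$, the last integrand is at
least $\frac c2\min\{|H|,|H|^2\}$.
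\end{proof}

\subsection{Exponential convergence}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Put $u_t:=\Ex(\alpha_t)$. Take the process \eqref{super} on $[0,T]$, with $T$
arbitrary. For a given $t$, glue on $X$ so that $(Z_t,X)$ is an optimal pair, and
let $H_t:=Z_t-\zeta(X)$. By Lemma \ref{lem:confine} there is a constant $A\ge1$
with $|H_t|\le A+(|Z_0|-\theta t)_+$. Distinguishing whether or not $|H_t|\le2A$,
we get
\[
|H_t|^2\le2A\min\{|H_t|,|H_t|^2\}+4(|Z_0|-\theta t)_+^2 .
\]
So Lemma \ref{lem:growth} provides a constant $C_1$, independent of $t$ and $T$,
such that
\begin{equation}\label{H2}
\W_2^2(\alpha_t,\hat\alpha)\le\|H_t\|^2\le C_1\big(u_t+\tau(\theta t)\big).
\end{equation}
For a.e.\ $t$ we may take $X=T_t(Z_t)$. We have
$\Psi(\alpha_t)-\Psi(\hat\alpha)=\E[H_t\cdot X]$, and \eqref{sub} gives
$\Phi(\alpha_t)-\Phi(\hat\alpha)\le\E[H_t\cdot m_{\alpha_t}(Z_t)]$. Therefore
\[
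u_t\le-\E[H_t\cdot b_t(Z_t)]\le\frac{\|H_t\|^2}{2C_1}+\frac{C_1}{2}\|b_t\|^2 .
\]
With \eqref{H2} and \eqref{identities}, this yields
$C_1\dot u_t\le-u_t+\tau(\theta t)$. Gronwall's inequality on $[t/2,t]$ gives
\[
u_t\le e^{-t/(2C_1)}u_0+\tau(\theta t/2).
\]
Together with \eqref{H2}, this proves \eqref{upper}.

Now let $\nu$ have compact support. Both $T_t$ and $m_{\alpha_t}$ take values in
$\co(\supp\nu)$, so $|Z_t|\ge|Z_0|-Ct$. Enlarging $C$ so that
$\supp\hat\alpha\subseteq B_C$, we get
\[
\W_2^2(\alpha_t,\hat\alpha)\ge\E[(|Z_t|-C)_+^2]\ge\tau(C+Ct).
\]
Finally, $\tau$ decays exponentially if and only if $\alpha_0$ has an exponential
moment.
\end{proof}

\section{The absolutely continuous case}

In this section $\mu$ has a bounded density and $\supp\nu\subseteq B_L$. Gaussian
integration by parts gives $Dm_\alpha(z)=\E[\nabla v_\alpha(z+\Gamma)\otimes\Gamma]$.
Hence
\begin{equation}\label{Dm}
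0\le Dm_\alpha\le LI_d,\qquad J(\alpha)=\int\tr Dm_\alpha\,d\alpha .
\end{equation}
For $\alpha\in\Pc_2(\R^d)$, let $\nabla\varphi_\alpha$ be the Brenier map from $\mu$
to $\alpha$, and let $K_\alpha$ be the Alexandrov Hessian of $\varphi_\alpha$. We
use the change of variables formula \cite[Lemma 5.5.3]{AGS}. It states that if a
map $S$ is injective and approximately differentiable on a set of full
$\mu$-measure, then $S_\#\mu$ has a density if and only if $\det DS\ne0$
$\mu$-a.e., and in that case $(S_\#\mu)(S(x))\,|\det DS(x)|=\mu(x)$ $\mu$-a.e.

Put $\sigma(\alpha):=(\|\mu\|_{L^\infty}/\|\alpha\|_{L^\infty})^{1/d}$, with
$\sigma(\alpha):=0$ if $\alpha$ has no bounded density. The entropy
$\Ent(\alpha):=\int\alpha\log\alpha$ is finite when $\sigma(\alpha)>0$.

\subsection{One step of the scheme}

\begin{lemma}\label{lem:step}
Let $\alpha'$ minimize $\V+\frac1{2h}\W_2^2(\cdot,\alpha)$. Then
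\begin{equation}\label{sigma}
\sigma(\alpha')\ge\frac{\sigma(\alpha)+h}{1+hL}.
\end{equation}
If $\sigma(\alpha)>0$, then moreover
\begin{equation}\label{entstep}
\Ent(\alpha')-\Ent(\alpha)\le h\Big(J(\alpha')-\int\tr K_{\alpha'}^{-1}\,d\mu\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $(Z,Z')$ be an optimal coupling of $\alpha$ and $\alpha'$, and let $(Z',X)$ be
an optimal pair. Write $m,\varphi,K$ for
$m_{\alpha'},\varphi_{\alpha'},K_{\alpha'}$, and put $s:=h/(1+hL)$. For
$\Delta\in L^2$, Fenchel's inequality, \eqref{Phi} and \eqref{Dm} give
\[
\Phi(\Law(Z'+\Delta))\le\E[(v_{\alpha'}*\gamma)(Z'+\Delta)]+\int v_{\alpha'}^*\,d\nu
\le\Phi(\alpha')+\E[m(Z')\cdot\Delta]+\tfrac L2\|\Delta\|^2 .
\]
For any $\tilde X\sim\mu$ we also have
$\Psi(\Law(Z'+\Delta))\ge\E[(Z'+\Delta)\cdot\tilde X]$. So the minimality of
$\alpha'$ implies
\[
0\le\E\Big[\Big(m(Z')-\tilde X+\frac{Z'-Z}{h}\Big)\cdot\Delta\Big]
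+\frac{\|\Delta\|^2}{2s}-\E[Z'\cdot(\tilde X-X)].
\]
Taking $\tilde X=X$ and letting $\Delta$ vary, we find
\begin{equation}\label{EL}
Z=Z'+h\,m(Z')-hX .
\end{equation}
Now let $\tilde X$ be arbitrary and take $\Delta=s(\tilde X-X)$. Since
$\|\tilde X\|=\|X\|$, the inequality becomes
\[
0\le-\tfrac s2\|\tilde X-X\|^2-\E[Z'\cdot(\tilde X-X)]
=-\E[(Z'-sX)\cdot(\tilde X-X)].
\]
Thus $Z'-sX$ is coupled optimally with $X$, and we may take
$\varphi-\frac s2|\cdot|^2$ to be convex. Consequently $\nabla\varphi$ is injective,
$K\ge sI_d$, and $\alpha'$ has a density satisfying
\begin{equation}\label{MA}
\alpha'(Z')\det K(X)=\mu(X).
\end{equation}
This proves \eqref{sigma} when $\sigma(\alpha)=0$.

Let $\sigma(\alpha)>0$. By \eqref{EL}, $Z=S(X)$ for
$S(x):=\nabla\varphi(x)+h\,m(\nabla\varphi(x))-hx$. By Brenier's theorem $Z'$ is a
function of $Z$, and $X$ is a function of $Z'$. So $S$ is injective on a set of
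full $\mu$-measure. Its derivative is $DS=NK$, where
\[
N:=I_d+h\,Dm(\nabla\varphi)-hK^{-1}
\]
is symmetric. Optimality of $(Z,Z')$ gives
$(S(x')-S(x))\cdot(\nabla\varphi(x')-\nabla\varphi(x))\ge0$ for $x,x'$ in a set of
full $\mu$-measure. Differentiating at density points of this set yields
$KNK\ge0$, so $N\ge0$ $\mu$-a.e. The change of variables formula for $S$, combined
with \eqref{MA}, now gives
\begin{equation}\label{ratio}
\alpha'(Z')=\alpha(Z)\det N(X).
\end{equation}
Put $r:=(\alpha'(Z')/\|\mu\|_{L^\infty})^{1/d}$. By \eqref{MA} and the
arithmetic--geometric mean inequality, $r\le\frac1d\tr K(X)^{-1}$. Hence
\[
\sigma(\alpha)\,r\le(\det N(X))^{1/d}\le\tfrac1d\tr N(X)\le1+hL-hr ,
\]
which is \eqref{sigma}. To obtain \eqref{entstep}, take logarithms and expectations
in \eqref{ratio}, and use $\log\det N\le\tr(N-I_d)$ and \eqref{Dm}.
\end{proof}

\subsection{Convergence of the densities}

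Assume (S) in addition. Then $K_{\hat\alpha}=(D\hat m\circ\zeta)^{-1}=:\hat K$
$\mu$-a.e. The field $\hat K$ is continuous on $\supp\mu$, where it satisfies
$L^{-1}I_d\le\hat K\le\lambda^{-1}I_d$ for some $\lambda>0$. In particular,
$\hat\alpha$ has a bounded density. Define $f(0):=+\infty$ and
\[
f(k):=\frac1k+\lambda\log k\quad(0<k\le1/\lambda),\qquad
f(k):=f(1/\lambda)\quad(k\ge1/\lambda).
\]
On $(0,\infty)$ the function $f$ is convex, $C^1$, nonincreasing and bounded below,
and $f(k)\le1/k+\lambda\log k$. Put $\mathcal Q(\alpha):=\int\tr f(K_\alpha)\,d\mu$.

\begin{lemma}\label{lem:lsc}
If $\alpha_n\in\Pc_2(\R^d)$ converge to $\hat\alpha$ in $\W_1$, then
$\liminf_n\mathcal Q(\alpha_n)\ge\mathcal Q(\hat\alpha)$.
\end{lemma}

\begin{proof}
Let $O$ be the interior of $\co(\supp\mu)$, so that $\mu(O)=1$, and put
$\varphi_n:=\varphi_{\alpha_n}$. The maps $\nabla\varphi_n$ are bounded in
$L^1(\mu)$. So every ball of positive $\mu$-measure contains points $x_n$ with
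$\sup_n|\nabla\varphi_n(x_n)|<\infty$. Any compact subset of $O$ lies in the convex
hull of the points chosen in finitely many suitable balls. Hence, after adding
constants, the $\varphi_n$ are locally uniformly bounded in $O$.

Along a subsequence realizing the lower limit, $\varphi_n$ converges locally
uniformly to a convex function $\varphi$. Its gradient pushes $\mu$ to
$\hat\alpha$. So $\nabla\varphi=\zeta$, and the Alexandrov Hessian of $\varphi$ is
$\hat K$, $\mu$-a.e. The positive semidefinite measures $D^2\varphi_n$ converge
vaguely in $O$ to $D^2\varphi$.

Let $E\subseteq O\cap\supp\mu$ be a compact set on which the density of $\mu$ is
continuous and which is null for the singular part of $D^2\varphi$. By Lusin's
theorem, $\mu(E)$ can be taken arbitrarily close to $1$. Extend
$A:=-\mu f'(\hat K)$ from $E$ to a continuous positive semidefinite field on $O$.
The map $K\mapsto\tr f(K)$ is convex, and $K_{\alpha_n}dx\le D^2\varphi_n$.
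Therefore
\[
\int_E\tr f(K_{\alpha_n})\,d\mu\ge\int_E\tr f(\hat K)\,d\mu
+\int_E\tr(A\hat K)\,dx-\int_E\tr(A\,D^2\varphi_n).
\]
Since $E$ is compact, the upper limit of the last integral is at most
$\int_E\tr(A\,D^2\varphi)=\int_E\tr(A\hat K)\,dx$. As $f$ is bounded below and
$f(\hat K)$ is bounded, the claim follows by letting $\mu(E)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Lemma \ref{lem:step} does not require (S). Iterating \eqref{sigma} gives
$\sigma(\alpha^h_k)\ge(1-(1+hL)^{-k})/L$. Bounds on densities are preserved under
weak limits, so \eqref{Linfty} follows.

Now assume (S). In the setting of Lemma \ref{lem:step}, formula \eqref{MA} gives
$\Ent(\alpha')=\Ent(\mu)-\int\log\det K_{\alpha'}\,d\mu$. Hence
\[
\int\tr K_{\alpha'}^{-1}\,d\mu\ge\mathcal Q(\alpha')
+\lambda\big(\Ent(\alpha')-\Ent(\mu)\big).
\]
With $\hat\alpha$ in place of $\alpha'$ this holds with equality, and the left-hand
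side is then $J(\hat\alpha)$ by \eqref{Dm}. Put
$e_k:=\Ent(\alpha^h_k)-\Ent(\hat\alpha)$. For $k\ge1$, \eqref{entstep} yields
\begin{equation}\label{entrec}
(1+\lambda h)\,e_{k+1}\le e_k+h\,\omega(\alpha^h_{k+1}),\qquad
\omega(\alpha):=J(\alpha)-J(\hat\alpha)+\mathcal Q(\hat\alpha)-\mathcal Q(\alpha).
\end{equation}

Fix $\eps>0$. By Lemmas \ref{lem:stab} and \ref{lem:lsc}, there is $\rho>0$ such
that $\omega(\alpha)\le\eps$ whenever $\W_1(\alpha,\hat\alpha)\le2\rho$. By Theorem
\ref{thm:exp}, there is $t_0\ge1$ with $\W_1(\alpha_t,\hat\alpha)\le\rho$ for all
$t\ge t_0$. By \eqref{EL}, $\W_2(\alpha^h_k,\alpha^h_{k+1})\le h(\|\mu\|+\|\nu\|)$.
So $\alpha^h_{\lceil t/h\rceil}\to\alpha_t$ in $\W_1$, locally uniformly in $t$.

Given $t_1>t_0$, we may therefore replace $\omega$ by $\eps$ in \eqref{entrec} for
$\lceil t_0/h\rceil\le k<\lceil t_1/h\rceil$, once $h$ is small. The density bound
gives $e_{\lceil t_0/h\rceil}\le C$. The entropy is weakly lower semicontinuous on
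$\W_2$-bounded sets, so iterating \eqref{entrec} and letting $h\to0$ gives
\[
\Ent(\alpha_{t_1})-\Ent(\hat\alpha)\le C\exp(-\lambda(t_1-t_0))+\eps/\lambda .
\]
Thus $\limsup_{t\to\infty}\Ent(\alpha_t)\le\Ent(\hat\alpha)$.

Let $\eta_t:=\frac12(\alpha_t+\hat\alpha)$. Since $\eta_t\to\hat\alpha$ in $\W_2$,
lower semicontinuity shows that
\[
\int\alpha_t\log\frac{\alpha_t}{\eta_t}+\int\hat\alpha\log\frac{\hat\alpha}{\eta_t}
=\Ent(\alpha_t)+\Ent(\hat\alpha)-2\Ent(\eta_t)
\]
has upper limit at most $0$. By Pinsker's inequality, $\alpha_t\to\hat\alpha$ in
$L^1$. Interpolation with \eqref{Linfty} gives convergence in $L^q$ for all
$1\le q<\infty$.
\end{proof}

\end{document}
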